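# Associative Markov Networks Can Be Hard on Their Own Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective classification with attractive Markov networks is NP-hard for three or more labels, yet it works well in practice. A natural explanation is that hard instances do not arise from data that actually follow the model. We show that this explanation fails for large label sets, assuming that noisy 3XOR requires exponential time. We use the simplest associative model: the labels come from a pairwise ferromagnetic Potts distribution with no external field, and each node independently emits a feature whose distribution depends on the node and its label. For every $\varepsilon>0$ and every sufficiently large constant number of labels, we construct bounded-degree networks on which the Bayes classifier has accuracy at least $1-\varepsilon$, while every subexponential-time classifier has accuracy at most $\varepsilon$. The classifier may know the model exactly, and the model is easy to sample, so training data do not help. The proof uses the labels as one-time pads, which lets the features carry parity constraints between nodes whose labels are almost independent under the prior.

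## 1. Introduction

Linked webpages, neighboring pixels and interacting proteins tend to share labels. The standard way to exploit this tendency is to place an attractive Markov network on the labels and combine it with local evidence at each node (Geman & Geman, 1984; Besag, 1986). With two labels, the best joint assignment is a minimum cut (Greig et al., 1989). With more labels, the problem is NP-hard.

Taskar *et al.* (2004) introduced *associative Markov networks (AMNs)* and trained them through a linear programming relaxation. Their guarantee of exactness covers two labels. For larger label sets they relied on experiments, and suggested that the constructions that defeat the relaxation are artificial. Later work explained such observations through additional conditions, such as tightness on the training set (Meshi et al., 2016) or stability of the optimum (Lang et al., 2018).

A more basic question remains. Suppose that the associative model is exactly right, so that the labels come from an attractive prior and the features are generated from the labels. Can a network of arbitrary topology then be classified efficiently?

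Worst-case reductions (e.g., Goldberg & Jerrum, 2007) do not answer this question. They choose node potentials that pull strongly coupled nodes toward different labels, and the model is very unlikely to generate such evidence. Existing average-case results give some reason for optimism:

- Near-optimal prediction is efficient for binary labels on grids with noisy node and edge measurements (Globerson et al., 2015), and on amenable graphs with a little side information (El Alaoui & Montanari, 2019).
- Belief propagation for the Potts model on trees has a unique fixed point in a range of regimes (Gu & Polyanskiy, 2023).
- Binary ferromagnets in a random field have no spin-glass phase (Krzakala et al., 2010).

The conjectured hard phase of the stochastic block model (Decelle et al., 2011) is a different phenomenon. There the graph is itself the observation, and the absent edges act repulsively.

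In this paper, we show that the answer is no, assuming that noisy 3XOR is exponentially hard. The gap is essentially as large as possible: exact inference can label 99% of the nodes correctly while no subexponential-time method labels more than 1%. The prior is pairwise, attractive, symmetric in the labels and easy to sample. To our knowledge, this is the first average-case hardness result for this model. The construction needs a large constant number of labels and feature distributions that vary from node to node, and most of its nodes have no features of their own.

The main idea is to store a hidden bit in each edge, namely whether its endpoints agree. Agreement slightly strengthens a signal emitted near the edge. We let the signal's baseline strength depend on the label, so that agreement under one label looks like disagreement under another. The label thus masks the bit, and a node can reveal a parity of its edge bits by revealing the parity of its masks. Long paths of such nodes transmit a bit reliably, although the labels at their ends are almost independent.

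## 2. Hidden Potts Models

A *hidden Potts model* consists of a graph on $N$ nodes, a strength $\lambda_{ij}\ge1$ for each edge, and a feature distribution $W_i(\cdot\mid k)$ for each node $i$ and label $k\in\{1,\dots,K\}$. Labels and features are drawn from

$$P(\mathbf y)\propto\prod_{(ij)\in E}\lambda_{ij}^{\,I(y_i=y_j)},\qquad P(\mathbf X\mid\mathbf y)=\prod_{i}W_i(X_i\mid y_i),$$

where $I(\cdot)$ is an indicator. The posterior $P(\mathbf y\mid\mathbf X)$ is a pairwise AMN, with node potentials $W_i(X_i\mid k)$ and the same edge strength for every label.

A *classifier* receives the model and $\mathbf X$, and outputs a labeling. Its *accuracy* is the expected fraction of correctly labeled nodes. When the model is random, the expectation includes the model. The *Bayes classifier* picks the most probable label at each node, and has the highest accuracy.

All logarithms are natural. We write $D(P\|Q)$ for Kullback–Leibler divergence. We use its chain rule, its convexity, the bound $D\le\chi^2$, and the following consequence of data processing, valid for every event $\mathcal E$:

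$$P(\mathcal E)\log\frac1{Q(\mathcal E)}\le D(P\|Q)+\log2. \tag{1}$$

## 3. Hardness on Typical Data

In *noisy 3XOR* with density $C$ and noise $\eta$, a secret $s\in\{0,1\}^n$ is drawn uniformly. We observe $A$ and $t=As+\nu \pmod 2$. Each of the $Cn$ rows of $A$ adds three independent, uniformly chosen coordinates, and the entries of $\nu$ are independent Bernoulli($\eta$) bits.

**Assumption 3.1** *There are a rational $\eta\in(0,\frac12)$ and a constant $a>0$ such that, for every sufficiently large integer $C$, the following holds. Every randomized algorithm running in time $\exp(n/C^a)$ has probability $o(1)$ of outputting a vector that agrees with $s$ on at least $2n/3$ coordinates.*

Polynomial-time assumptions of this kind go back to Feige (2002) and Alekhnovich (2003). The exponential form reflects what is known for the closely related refutation problem. There, the best algorithms and the sum-of-squares lower bounds both have exponent $n/C^2$, up to logarithmic factors (Raghavendra et al., 2017; Kothari et al., 2017). Some unproved assumption is necessary, since posterior marginals could be approximated efficiently if P = NP (Jerrum et al., 1986).

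**Theorem 3.2** *Suppose that Assumption 3.1 holds. For every $\varepsilon\in(0,1)$ there is $K_0$ such that, for every fixed $K\ge K_0$, a randomized polynomial-time procedure generates hidden Potts models with $K$ labels, for infinitely many sizes $N$, with the following properties.*

*(a) The degrees and strengths are bounded independently of $N$, and each feature has at most two bits. Labeled instances can be sampled to within total variation distance $2^{-N}$ in polynomial time.*

*(b) For all large $N$, the Bayes classifier has accuracy at least $1-\varepsilon$.*

*(c) Every randomized classifier running in time $\exp(o(N))$ has accuracy at most $\varepsilon$ for all large $N$.*

Part (a) is proved in Sec. 5, and parts (b) and (c) in the appendix. Only the proof of (c) uses the hardness of noisy 3XOR. By (a), a classifier can generate its own training data, which gives the following consequence.

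**Corollary 3.3** *Under Assumption 3.1, no polynomial-time learner trained on labeled instances of these models has accuracy above $\varepsilon+o(1)$ on a fresh instance, whatever hypothesis class it uses.*

The construction must overcome an obstacle. A hard posterior needs dependence between distant nodes, while a strongly attractive prior simply gives those nodes one label. For two labels, features cannot create dependence that the prior lacks. This is a standard consequence of the FKG inequality (Fortuin et al., 1971).

**Proposition 3.4** *In a hidden Potts model with labels $\{0,1\}$ and positive likelihoods, $\mathbb E\,|\mathrm{Cov}(Y_i,Y_j\mid\mathbf X)|\le\mathrm{Cov}(Y_i,Y_j)$.*

**Proof** By FKG, posterior covariances are nonnegative, so posterior means increase with each likelihood ratio. Each likelihood ratio can be generated as an increasing function of its label and an independent uniform variable. Hence, by FKG again, the posterior means are nonnegatively correlated. The law of total covariance gives the claim. ∎

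With many labels, features can create such dependence, as we show next.

## 4. Masked Edges

Let $K$ be large, and set

$$\kappa=\log K,\quad L=\lfloor\kappa^{2/3}\rfloor,\quad \delta=1/L,\quad M=\lfloor\kappa L\rfloor,\quad R=\lceil3\log_2K\rceil,\quad \ell=\log(2L^3).$$

**Pads.** A *pad* is a pair $b=(\tau,j)$, with a sign $\tau\in\{\pm1\}$ and a level $j\in\{1,\dots,2L-1\}$. We draw pads from the distribution

$$p(\tau,j)=\frac{\min(j,2L-j)^2}{2Z},\qquad Z=\frac{2L^3+L}3 .$$

The information $\iota(b)=-\log p(b)$ lies in $[\log L,\ell]$. For a bit $h$, write $b+h=(\tau,j+h)$. Write $\bar b$ for the level of $b$ modulo 2. Let $p_+$ be the law of $b+1$, and let $q=(p+p_+)/2$.

**Lemma 4.1** *Both $D(p\|q)$ and $D(p_+\|q)$ are at most $3/L^2$.*

**Proof** Both $\chi^2$ divergences equal

$$\sum\frac{(p-p_+)^2}{2(p+p_+)}\le\sum(\sqrt p-\sqrt{p_+})^2=\frac{2L}Z\le\frac3{L^2}.\qquad∎$$

So $b+h$ reveals very little about $h$. We encode this masked value as a signal strength. Let

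$$r=\frac{2L+2}{2L+1},\qquad \mu(\tau,j)=\tfrac12\,\tau\,r^{\,j-2L}\quad(1\le j\le2L).$$

These values have magnitude between $1/(2e)$ and $1/2$, and any two differ by at least $1/(17L)$.

**Probes.** We start from a graph called the *skeleton*. A *half-edge* is a pair $f=(u,e)$, where $u$ is an endpoint of the edge $e$. Each half-edge receives a table of pads $B_f(1),\dots,B_f(K)$. All table entries are drawn independently from $p$, and they are part of the model.

For each half-edge $f=(u,e)$ with $e=(uv)$, we add $M$ nodes called *probes*. Each is joined to $u$ with strength $1+K$ and to $v$ with strength $1+\delta$. A probe with label $k$ emits a feature in $\{\pm1\}$ with mean $\psi_f(k)=2\mu(B_f(k))$.

The edge $e$ itself receives strength $(1+K)/\zeta^{2M}$, where $\zeta=1+K\delta/(2K+\delta)$. This strength is at least 1, because $\zeta^{2M}\le e^{M\delta}\le K$.

**Lemma 4.2** *The skeleton labels follow a Potts distribution with strength $1+K$ on every edge. Given these labels, the probe features are independent, and each probe of $f=(u,e)$, $e=(uv)$, has mean*

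$$\mu\big(B_f(Y_u)+I(Y_u=Y_v)\big)+O\big(|\psi_f^{\rm av}|+1/K\big),$$

*where $\psi_f^{\rm av}=\frac1K\sum_k\psi_f(k)$. Moreover, $\mathbb E(\psi_f^{\rm av})^2\le1/K$.*

**Proof** Let $I=I(Y_u=Y_v)$. A probe gives label $k$ the weight

$$1+K(1+\delta I)\,I(k=Y_u)+\delta\,I(k=Y_v).$$

These weights sum to $2K+\delta+K\delta I=(2K+\delta)\zeta^I$. Summing out the $2M$ probes of $e$ therefore multiplies its strength by $\zeta^{2M}$, which proves the first claim.

The mean feature is

$$\frac{K\psi_f^{\rm av}+K(1+\delta I)\psi_f(Y_u)+\delta\psi_f(Y_v)}{2K+\delta+K\delta I}.$$

The second claim follows because $(1+\delta I)/(2+\delta I)=r^I/2$. Finally, the values $\psi_f(k)$ are independent, symmetric and bounded by 1. ∎

The parameters balance three requirements. Reading the signal needs $M\gg L^2$. Keeping the edge attractive needs $M\le\kappa L$. Passing a bit along $R=\Theta(\kappa)$ edges without exposing it needs $R\ll L^2$.

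## 5. The Hard Networks

Define

$$g=1-2\sqrt{\eta(1-\eta)},\qquad \alpha=e^{-gC/4},\qquad \rho=4H(2\sqrt\alpha),$$

where $H$ is the binary entropy function. Since $\rho=e^{-\Omega(C)}$, we can fix $C$ so large that Assumption 3.1 applies at density $3C$, and

$$\sqrt\alpha\le\frac\varepsilon{10},\qquad \frac{400\rho}{\varepsilon^2}\le(3C)^{-a},\qquad e^{-gC\varepsilon^2/16}\le\frac1{200},\qquad C(1-2\eta)^2\ge50. \tag{2}$$

We then take $K$ large, and finally let $n$ grow. We write $o_K(1)$ for a quantity that tends to zero as $K\to\infty$, uniformly in $n$.

**Block size.** Let $G$ be the number of initial ones in a uniform element of $\{0,1\}^R\setminus\{1^R\}$. Let $T$ be the total information of $1+2G$ independent pads, and let $J=\mathbb ET$. Then $\log L\le J\le3\ell$ and $\mathrm{Var}\,T=O(\ell^2)$. Set $d=\lceil\kappa/(J-\rho)\rceil$, so that

$$d=\Theta(\kappa/\log\kappa),\qquad \kappa+\rho d\le dJ\le\kappa+\rho d+J. \tag{3}$$

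**The graph.** Let $d$ divide $n$, and draw a 3XOR matrix $A$ of density $C$. We first build a *base graph*.

- Split the variables into blocks of size $d$, and create a *hub* for each block.
- Create a *check* for each row of $A$.
- For each variable $i$, with $D_i$ occurrences in $A$, create a path of *relays* $c_{i,0},\dots,c_{i,D_i}$. Join $c_{i,0}$ to the hub of $i$. For $j\ge1$, join $c_{i,j}$ to the check of the $j$th occurrence.

The base graph has $n'=(1+6C)n$ edges. Replace each by a path of $R$ edges, called a *wire*, whose interior nodes are also relays. The result is the skeleton, to which we add probes as in Sec. 4.

Finally, attach the same number of *followers* to every hub. A follower has a single edge, of strength $1+K^2$, so it differs from its hub with probability at most $1/K$. We add enough followers that they form a $1-\varepsilon/10$ fraction of all nodes. They do not affect the distribution of the other labels. All degrees are bounded, and $N$ is proportional to $n$.

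**The features.** For a half-edge $f=(v,e)$, let $b_f=B_f(Y_v)$.

- A relay has one half-edge $f_0$ leading toward its hub, and at most two others. For each other half-edge $f$, it emits $\bar b_{f_0}+\bar b_f \pmod 2$, flipped independently with probability $1/K$.
- Check $j$ emits $\nu_j+\sum_f\bar b_f\pmod 2$, where the sum is over its three half-edges and $\nu_j$ is an independent Bernoulli($\eta$) bit.
- Hubs and followers emit nothing.

Each feature distribution depends only on the node's own label, so this is a hidden Potts model.

**Proof** (For Theorem 3.2(a)) Only sampling remains to be shown. Summing out the interior of a wire leaves an edge of strength $1+K/(2^R-1)=1+O(K^{-2})$. Thus changing one label in the base graph changes the conditional distribution at a neighbor by $O(K^{-2})$ in total variation. The base degrees are at most $d\le\kappa$. By path coupling (Bubley & Dyer, 1997), Gibbs sampling on the base graph reaches error $2^{-N}$ in polynomial time. The remaining nodes then split into conditionally independent pieces of constant size. ∎

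**Bonds.** We analyze the skeleton through the representation of Edwards and Sokal (1988). Each skeleton edge $e=(uv)$ receives a *bond* $h_e\in\{0,1\}$, and labels and bonds have joint weight

$$\prod_{e=(uv)}\big[I(h_e=0)+K\,I(h_e=1)\,I(Y_u=Y_v)\big].$$

Edges with $h_e=1$ are *open*, and the components they form are *clusters*. Given $h$, the clusters receive independent uniform labels. A wire is *full* if all its edges are open.

**Lemma 5.1** *For every $A$, the following hold.*

*(i) Each wire is full with probability at most $K^{-2}$. Given the set of full wires, the other wires are independent and uniform over the patterns that are not full.*

*(ii) The divergence of the law of $h$ from the uniform distribution is at most $n'\kappa K^{-2}$.*

*(iii) For each edge $e=(uv)$, we have $h_e=I(Y_u=Y_v)$ except with probability $2/K$.*

**Proof** The weight of $h$ is $K^{\#\text{open edges}+\#\text{clusters}}$. This is proportional to $K^{{\rm cyc}(h)}$, where ${\rm cyc}(h)$ is the cycle rank of the set of full wires. Making one wire full raises this rank by at most one. Its conditional probability of being full is therefore at most $K/2^R\le K^{-2}$, which gives (i).

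The density of $h$ relative to the uniform distribution is at most $K^{{\rm cyc}(h)}$, and ${\rm cyc}(h)$ is at most the number of full wires. This gives (ii).

The endpoints of a closed edge lie in one cluster only if an adjacent wire is full, which has probability at most $2dK^{-2}\le1/K$. Otherwise their labels agree with probability $1/K$. This gives (iii). ∎

**The hidden equations.** For $f=(v,e)$, define the *masked bond* $x_f=b_f+h_e$. By Lemmas 4.2 and 5.1(iii), this is the quantity that the probes of $f$ measure.

The wires of variable $i$ form a tree, rooted at an edge of its hub. Let $\sigma_i$ be the bond on this root edge. For each relay feature, involving half-edges $f_0=(v,e_0)$ and $f=(v,e)$, let $\pi_f=h_{e_0}+h_e \pmod 2$. Propagating outward from the roots shows that $h\mapsto(\sigma,\pi)$ is a bijection. It also shows that the bonds at check $j$ sum to $(A\sigma)_j+\Lambda_j(\pi)$, for a known linear function $\Lambda_j$. Modulo 2, the skeleton features are therefore

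$$\begin{aligned}\text{relay (before its flip):}\quad&\bar x_{f_0}+\bar x_f+\pi_f,\\ \text{check } j:\quad&\textstyle\sum_f\bar x_f+\Lambda_j(\pi)+(A\sigma+\nu)_j.\end{aligned} \tag{4}$$

So the features contain a noisy 3XOR instance with secret $\sigma$. Solving it identifies the cluster of each hub. By Eq. (3), the pads in that cluster carry slightly more than $\kappa$ nats, which is just enough to determine the hub's label. Appendix A makes this precise. Appendices B and C show that the features give an efficient classifier too little additional help.

## 6. Conclusion

Under an exponential hardness assumption for noisy 3XOR, a correct associative model does not make collective classification tractable for large label sets. A general explanation for the success of efficient methods must therefore use something further, such as the topology, the form of the features, or a margin condition.

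Our proof needs a large $K$ and node-dependent feature distributions. It leaves open whether a gap exists for $K=3$, when all nodes share one feature distribution, or when the evidence is a set of revealed labels.

## A. The Bayes Classifier

**Proof** (For Theorem 3.2(b)) It suffices to exhibit one accurate classifier, with no limit on its running time.

*Reading the equations.* Estimate each $x_f$ by rounding the average of its $M$ probe features to the nearest value of $\mu$. By Lemma 4.2, Lemma 5.1(iii), and the Chebyshev and Hoeffding inequalities, the estimate is wrong with probability at most

$$O(L^2/K)+2e^{-\Omega(M/L^2)}\le e^{-\Omega(\kappa^{1/3})}=:\omega .$$

We may take $\omega\ge1/K$, so that it also bounds the probability of a relay flip. Next, use Eq. (4) to estimate $\pi$ and then $A\sigma+\nu$.

Entry $j$ of the result depends only on the wires of its three variables. The expected number of corrupted entries is therefore

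$$O\Big(R\,\omega\;\mathbb E\sum_iD_i(D_i+1)\Big)=O(C^2R\,\omega\, n)=o_K(1)\,n .$$

*Solving the equations.* Let $\hat\sigma$ violate the fewest estimated equations. Fix a vector $z$ of weight $\beta n\ge\alpha n$. A row of $A$ has odd inner product with $z$ with probability

$$\beta'=\frac{1-(1-2\beta)^3}2\ge\frac{3\beta}4 .$$

Let $S_z$ be the number of violations of $\sigma+z$ minus that of $\sigma$, counted in the system without corruptions. It is a sum of $Cn$ independent terms. Each equals $1$ with probability $\beta'(1-\eta)$, equals $-1$ with probability $\beta'\eta$, and is otherwise zero.

Set $e^{\theta}=\sqrt{(1-\eta)/\eta}$ and $\gamma=gC\alpha/(8\theta)$. Then

$$\Pr[S_z\le\gamma n]\le e^{\theta\gamma n}(1-g\beta')^{Cn}\le e^{-5gC\beta n/8}.$$

There are at most $(e/\alpha)^{\beta n}\le e^{gC\beta n/2}$ vectors of weight $\beta n$. So with probability $1-o(1)$, we have $S_z>\gamma n$ for every $z$ of weight at least $\alpha n$.

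Each corrupted entry changes $S_z$ by at most 2. By Markov's inequality, there are at most $\gamma n/2$ of them with probability $1-o_K(1)$. When both events hold, $\hat\sigma$ has fewer than $\alpha n$ errors. All but a $\sqrt\alpha$ fraction of the blocks then contain at most $\sqrt\alpha\,d$ errors.

*Labeling a hub.* Fix a hub. Except with probability $O(dR\omega)=o_K(1)$, none of its wires is full, and $x$ and $\pi$ are read correctly along them. We therefore analyze the following rule with the true values of $x$ and $\pi$.

A candidate $\sigma'\in\{0,1\}^d$ for the block determines, through $\pi$, bonds $h'$ on the hub's wires. Let $F(\sigma')$ be the set of half-edges at the hub and at the interior wire nodes connected to it by $h'$. For $f=(v,e)\in F(\sigma')$, put $b'_f=x_f-h'_e$. Discard the candidate if some $b'_f$ is not a valid pad. We say that $\sigma'$ *supports* label $k$ if

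$$B_f(k)=b'_f\ \text{ for all } f\in F(\sigma'),\qquad\text{and}\qquad \sum_{f\in F(\sigma')}\iota(b'_f)\ge\kappa+\frac{\rho d}2 .$$

The rule outputs any label supported by a candidate within Hamming distance $\sqrt\alpha\,d$ of $\hat\sigma$. The followers receive the same label.

Consider first the true candidate. By Lemma 5.1(i), its information sum is a sum of $d$ independent copies of $T$. By Eq. (3) and Chebyshev's inequality, it supports the true label except with probability $O(\ell^2/(\rho^2d))=o_K(1)$.

If the block has at most $\sqrt\alpha\,d$ errors, then the true candidate is examined, and every examined candidate is within distance $2\sqrt\alpha\,d$ of the truth. There are at most $e^{dH(2\sqrt\alpha)}=e^{\rho d/4}$ candidates within that distance. We bound the probability that any of them supports a wrong label, by the usual random coding argument.

Condition on the bonds, the skeleton labels and all the $b_f$. The entries $B_f(k)$ with $f=(v,e)$ and $k\ne Y_v$ remain independent with law $p$. There are two kinds of wrong label $k$.

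- Suppose that $k$ does not occur at an interior node of the hub's wires. A given candidate then supports it with probability at most $e^{-\kappa-\rho d/2}$. Summing over labels and candidates gives $e^{-\rho d/4}$.
- At most $dR$ wrong labels do occur there. For one of them to be supported, each of the hub's $d$ half-edges must have $B_f(k)\in\{x_f,x_f-1\}$. The total probability is at most $dR(2/L)^d$.

Both bounds are $o_K(1)$. Counting all nodes other than followers as errors, the accuracy is at least

$$1-\sqrt\alpha-\varepsilon/10-o_K(1)-o(1)\ge1-\varepsilon .\qquad∎$$

## B. Simulating the Features

We compare two experiments.

**The real experiment $P$.** Draw the model, the bonds, the labels and the features as in Sec. 5. Also draw an independent uniform vector $m\in\{0,1\}^n$, and set $s=\sigma+m$ and $t=As+\nu$. Then $(A,s,t)$ has exactly the noisy 3XOR distribution.

**The simulated experiment $Q$.** Draw $(A,s,t)$ from the noisy 3XOR distribution. Then generate the following, using only $(A,t)$.

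1. Draw the tables $B$, uniform vectors $m$ and $\pi$, and independent values $x_f\sim q$.
2. Give the probes of $f$ independent features with mean $\mu(x_f)$.
3. Generate the skeleton features from Eq. (4), with $t+Am$ in place of $A\sigma+\nu$, and apply the relay flips.

For the analysis, set $\sigma=s+m$ and $\nu=t+As$, and let $h$ correspond to $(\sigma,\pi)$.

Both experiments define distributions on $(A,B,m,\nu,h,x,\mathbf X)$, and this tuple determines $(A,s,t)$.

We need the soft covering bound, which originates with Wyner (1975). The short proof follows Hou and Kramer (2013).

**Lemma B.1** *Let $F$ be a set of half-edges. Let $P_B$ be the law of $b=(B_f(k))_{f\in F}$, for fixed tables and a uniform label $k$. Then*

$$\mathbb E_B\,D(P_B\|p^{\otimes F})\le\mathbb E\log\big(1+e^{\iota_F-\kappa}\big),$$

*where $\iota_F$ is the total information of $|F|$ independent pads.*

**Proof** The left side is $\mathbb E\log[P_B(b)/p^{\otimes F}(b)]$. Given $k$ and $b$, the entries for the other labels remain independent, so the conditional mean of $P_B(b)$ is at most $1/K+p^{\otimes F}(b)$. Now apply Jensen's inequality. ∎

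**Lemma B.2** *For all sufficiently large $K$, we have $D(P\|Q)\le2\rho n$.*

**Proof** The variables $(A,B,m,\nu)$ have the same law in both experiments. We apply the chain rule to $h$, $x$ and $\mathbf X$ in turn. There are $2Rn'$ half-edges.

*Bonds.* Under $Q$, the bonds are uniform and independent of $(A,B,m,\nu)$. By Lemma 5.1(ii), they contribute $o_K(1)n$.

*Masked bonds.* Given $h$, the vectors $x$ and $b$ determine each other. The contribution of $x$ is therefore

$$\mathbb E\log\frac{P(b\mid A,B,h)}{\prod_fp(b_f)}+\sum_f\mathbb E\log\frac{p(b_f)}{q(x_f)}. \tag{5}$$

After averaging over the tables, each $b_f$ has law $p$ and is independent of $h$. By Lemma 4.1, the second term is at most

$$6Rn'/L^2=O(\kappa^{-1/3})\,n'=o_K(1)n .$$

The first term is a sum over clusters, because their labels are independent. We apply Lemma B.1 to the set $F$ of half-edges at the nodes of each cluster. The resulting bound is always at most $1+\ell|F|$. There are three cases.

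- *The cluster contains a full wire.* Each of its half-edges lies on a wire that shares an endpoint with a full wire. By Lemma 5.1(i), the expected number of such half-edges is at most $4dRn'K^{-2}$. These clusters contribute $o_K(1)n$.

- *The cluster contains no full wire and no hub.* It then consists of at most three runs of open edges, so $|F|\le6R+3$. If all its runs are shorter than $\kappa/(20\ell)$, then $|F|\le\kappa/(2\ell)$, and the bound is at most $K^{-1/2}$. There are at most $2Rn'$ clusters, and the expected number of longer runs in wires that are not full is at most $Rn'2^{-\kappa/(20\ell)}$. These clusters also contribute $o_K(1)n$.

- *The cluster contains a hub and no full wire.* By Lemma 5.1(i), $\iota_F$ is a sum of $d$ independent copies of $T$. By Eq. (3), the expected bound is at most

$$\log2+\mathbb E\max(\iota_F-\kappa,0)\le\log2+\rho d+J+O(\ell\sqrt d)=(\rho+o_K(1))\,d .$$

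Since there are $n/d$ hubs, Eq. (5) is at most $(\rho+o_K(1))n$.

*Features.* By Eq. (4), the skeleton features have the same conditional law in both experiments. For the probes, convexity allows us to condition also on the skeleton labels, after which their features are independent.

A $\pm1$ variable with mean $\mu'$ has divergence at most $2(\mu'-\mu)^2$ from one with mean $\mu\in[-\frac12,\frac12]$. By Lemmas 4.2 and 5.1(iii), the expected squared difference between a probe's mean and $\mu(x_f)$ is $O(1/K)$. The probes thus contribute $O(MRn'/K)=o_K(1)n$.

The total is $(\rho+o_K(1))n\le2\rho n$. ∎

## C. Efficient Classifiers

**Proof** (For Theorem 3.2(c)) Suppose that a classifier runs in time $\exp(o(N))$ and has accuracy above $\varepsilon$ for infinitely many $n$. We use it to solve noisy 3XOR at density $3C$. Split the equations into three batches of size $Cn$, and let $(A,t)$ be the first batch.

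*From labels to secret bits.* Estimate each hub's label by the classifier's output $\hat k$ at a random follower. In the real experiment, the expected fraction of correct hubs is at least $\varepsilon-\varepsilon/10-1/K\ge\varepsilon/2$.

For each variable $i$, let $f$ be its half-edge at the hub, and set

$$\hat s_i=m_i+\bar x_f+\overline{B_f(\hat k)}\pmod2 .$$

If $\hat k$ is the hub's label, then $\hat s_i=m_i+\sigma_i=s_i$ throughout its block.

Let $\mathcal E$ be the event that $\hat s$ is entirely correct on at least an $\varepsilon/4$ fraction of the blocks. Then $P(\mathcal E)\ge\varepsilon/4$. This event is also defined in the simulated experiment, where $\hat s$ can be computed from $(A,t)$ and random coins alone.

*Passing to the simulation.* Let $P'$ and $Q'$ be the two experiments conditioned on $(A,s,t)$. This triple has the same law in both, so Lemma B.2 gives $\mathbb E\,D(P'\|Q')\le2\rho n$.

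We have $P'(\mathcal E)\ge\varepsilon/8$ with probability at least $\varepsilon/8$. By Markov's inequality, $D(P'\|Q')\le32\rho n/\varepsilon$ except with probability $\varepsilon/16$. So both hold with probability at least $\varepsilon/16$. For such a triple and large $n$, Eq. (1) gives

$$Q'(\mathcal E)\ge\exp(-300\rho n/\varepsilon^2).$$

Run the simulation $\lceil n\exp(300\rho n/\varepsilon^2)\rceil$ times. For each output $\hat s$, list every union $U$ of blocks with $|U|\ge\varepsilon n/4$. There are at most $2^{n/d}\le e^{\rho n}$ such sets. With probability at least $\varepsilon/16-o(1)$, some listed pair $(\hat s,U)$ has $\hat s=s$ on $U$.

*Completing the secret.* We extend each pair by voting, in the spirit of Bogdanov and Qiao (2009). An equation of the second batch votes on its first variable if its other two variables lie in $U$. Each variable takes the majority of its votes.

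Fix a correct pair. Each equation votes on variable $i$ with probability at least $\varepsilon^2/(16n)$, and each vote is correct with probability $1-\eta$. By the exponential moment bound used in Appendix A, the correct votes fail to form a strict majority with probability at most

$$\Big(1-\frac{g\varepsilon^2}{16n}\Big)^{Cn}\le e^{-gC\varepsilon^2/16}\le\frac1{200}.$$

So with probability at least $1/2$, the resulting vector has at most $n/100$ errors.

*Selecting the answer.* Output the listed vector that satisfies the most equations of the third batch. A vector with error fraction $\beta$ satisfies a fresh equation with probability

$$\tfrac12+\tfrac12(1-2\eta)(1-2\beta)^3 .$$

By Hoeffding's inequality and Eq. (2), with probability $1-o(1)$ the empirical fractions of all $2^n$ vectors are within $(1-2\eta)/10$ of their means. The means for $\beta\le1/100$ and for $\beta>1/3$ differ by more than $0.4(1-2\eta)$. Hence the output agrees with $s$ on at least $2n/3$ coordinates, with overall probability at least $\varepsilon/32-o(1)$.

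Since $N=O(n)$, the total running time is $\exp(301\rho n/\varepsilon^2+o(n))$. By Eq. (2), this is at most $\exp(n/(3C)^a)$ for large $n$, which contradicts Assumption 3.1. ∎
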